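# Symmetry of Minimal Cut-Generating Functions for Integer Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yıldız and Cornuéjols characterized the minimal cut-generating functions for a tableau with basic solution $f$ whose basic variables must lie in a set $S$. Their generalized symmetry condition involves a supremum over an unbounded integer multiplier. We remove the multiplier when $S$ is the set of integer points of any rational polyhedron: apart from additive functions, the minimal functions are exactly the subadditive functions with $\pi(0)=0$ and $\pi(r)+\min_{x\in S}\pi(x-f-r)=1$ for all $r$. Furthermore, each minimal function is then the sum of an additive function and a bounded function. The proof rests on a sharp bound on the failure of symmetry that holds for every $S$. For locally bounded functions, we determine all sets $S$ for which both conclusions hold. If $S$ consists of the mixed-integer points in finitely many polyhedra, the first conclusion holds for all $f$ and all locally bounded functions if and only if the asymptotic cone of $S$ is convex.

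## 1 Introduction

Many general-purpose cuts are obtained by applying one fixed function to each column of a simplex tableau. A basic question is which of these functions cannot be improved. Gomory and Johnson [GJ72] and Johnson [Joh74] answered it for the corner relaxation, in which the basic variables are free integers. Yıldız and Cornuéjols [YC16] answered it under arbitrary constraints on the basic variables, at the price of a more complicated symmetry condition. We show that most of this complication can be avoided in integer linear programming, and we identify the geometric reason why it arises elsewhere.

Let $S\subset\mathbb R^n$ be nonempty and let $f\in\mathbb R^n\setminus S$. The model of [YC16] is

$$x=f+\sum_{r\in\mathbb R^n} r\,y_r,\qquad x\in S,\qquad y_r\in\mathbb Z_+\ \ \forall r\in\mathbb R^n,\qquad y\text{ has finite support}. \tag{1}$$

We call $\pi:\mathbb R^n\to\mathbb R$ a *cut-generating function* if every solution of (1) satisfies $\sum_r\pi(r)y_r\ge 1$. It is *minimal* if no other cut-generating function $\pi'$ satisfies $\pi'\le\pi$. A minimal function is *restricted minimal* if $\inf_{x\in S}\pi(x-f)=1$; see [YC16, Proposition 5].

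A function $\pi$ is *subadditive* if $\pi(r+s)\le\pi(r)+\pi(s)$ for all $r,s$, and *additive* if equality always holds. It is *sublinear* if it is subadditive and positively homogeneous. We define the *reflection* of $\pi$ by

$$\pi^*(r)=\sup_{x\in S}\{1-\pi(x-f-r)\}. \tag{2}$$

**Theorem 1** (Yıldız and Cornuéjols [YC16, Theorems 1 and 2])**.** *Below every cut-generating function lies a minimal one. The minimal cut-generating functions are the subadditive functions $\pi$ with $\pi(0)=0$ that satisfy the generalized symmetry condition*

$$\pi(r)=\sup_{k\in\mathbb Z,\ k\ge1}\frac{\pi^*(kr)}{k}\quad\text{for all } r\in\mathbb R^n. \tag{3}$$

Our aim is to replace (3) by its term $k=1$. We say that $\pi$ is *$S$-symmetric* if $\pi=\pi^*$, that is,

$$\pi(r)+\inf_{x\in S}\pi(x-f-r)=1\quad\text{for all } r\in\mathbb R^n. \tag{4}$$

For $S=\mathbb Z^n$ and periodic $\pi$, this is the Gomory–Johnson condition $\pi(r)+\pi(-f-r)=1$.

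The multiplier $k$ has been removed before in special situations. Restricted minimal functions were shown to be symmetric by Bachem, Johnson, and Schrader [BJS82] for $S=\{0\}$, and in [YC16, Theorem 7] when $S$ is the set of mixed-integer points of a closed convex cone. For the integer points of a general rational polyhedron, the best description known to us is [YC16, Corollary 19], which retains the term $\limsup_k -\pi(-kr)/k$.

The closest precedent for the form of our result is one-dimensional. Köppe and Wang [KW18, Theorem 4] proved that a maximal general dual-feasible function is linear or symmetric. They built on Alves, Clautiaux, Valério de Carvalho, and Rietz [ACCR16], who also showed that such a function differs from a linear function by a bounded amount. For $S=\mathbb Z^n$, Basu, Conforti, Di Summa, and Paat [BCDP19, Theorem 3.7] proved that a minimal function becomes nonnegative after an additive function is subtracted.

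Some assumption on $S$ is needed, as a single complementarity constraint shows.

**Example 1.** Let $S=\{x\in\mathbb Z^2_+: x_1x_2=0\}$, $f=(1,2)$, and $\pi(r)=\max\{-r_1,-r_2\}$. The infimum of $\pi(x-f-r)$ is $1+r_1$ over the points of $S$ with $x_1=0$, and $2+r_2$ over those with $x_2=0$. Hence $\pi^*(r)=\max\{-r_1,-r_2-1\}$. Thus (3) holds and $\pi^*(0)=0$, so $\pi$ is restricted minimal. At $r=(0,-1)$ we have $\pi(r)=1$ and $\pi^*(kr)/k=1-1/k$. No bounded range of multipliers suffices in (3).

### 1.1 Arbitrary Sets $S$

For a subadditive function $\pi$, the limit

$$\pi^\infty(r)=\lim_{k\to\infty}\frac{\pi(kr)}{k}$$

over the positive integers exists by Fekete's Lemma. Our first result separates the behavior of $\pi$ at infinity from its symmetry, and bounds the extent to which symmetry can fail.

**Theorem 2.** *For any nonempty $S$, a function $\pi:\mathbb R^n\to\mathbb R$ is a minimal cut-generating function exactly when it is subadditive, $\pi(0)=0$, and*

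*(a) $\pi=\max\{\pi^*,\pi^\infty\}$,*

*(b) $\pi-\rho$ is bounded for every subadditive $\rho\le\pi$ that is bounded below on $S$.*

*In that case, with $\nu=\inf_{x\in S}\pi(x-f)$,*

$$\nu-1\ \le\ \pi(r)-\pi^*(r)\ \le\ \nu-1+\pi^\infty(r)+\pi^\infty(-r)\quad\text{for all } r\in\mathbb R^n. \tag{5}$$

The lower bound in (5) is attained at $r=0$. The upper bound is attained at $r=(0,-1)$ in Example 1.

### 1.2 Removing the Multiplier

The *asymptotic cone* $S_\infty$ is the set of all limits of sequences $x^j/t_j$ with $x^j\in S$ and $t_j\to+\infty$. It is a closed cone containing $0$. We call $S$ *asymptotically convex* if $S_\infty$ is convex and every linear function that is nonnegative on $S_\infty$ is bounded below on $S$. Examples include bounded sets, subsets of $\mathbb R$, and the mixed-integer points of rational polyhedra and of closed convex cones (Proposition 14).

Throughout, $G=\mathbb Z^p\times\mathbb R^{n-p}$ with $0\le p\le n$. A function is *locally bounded on $G$* if it is bounded on each bounded subset of $G$. When $G=\mathbb R^n$ we simply say *locally bounded*. The following is our main result.

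**Theorem 3.** *Let $S\subset G$ be asymptotically convex and let $\pi:\mathbb R^n\to\mathbb R$. Assume at least one of the following:*

*(R1) $\pi$ is locally bounded on $G$ (this is automatic when $p=n$);*

*(R2) $S=C\cap G$, where $C$ is a closed convex set that is a cone or has a point of $G$ in its interior.*

*Then $\pi$ is a minimal cut-generating function if and only if*

*(i) $\pi$ is additive and $\pi(x-f)\ge1$ for all $x\in S$, or*

*(ii) $\pi(0)=0$, and $\pi$ is subadditive and $S$-symmetric.*

*Furthermore, if $\pi$ is minimal, then $\theta=\pi^\infty$ is additive and bounded below on $S$, and*

$$0\le\pi-\theta\le\max\Big\{0,\ 1-\inf_{x\in S}\theta(x-f)\Big\}. \tag{6}$$

An additive function with $\inf_{x\in S}\pi(x-f)=1$ satisfies (4). Under the hypotheses of the theorem, (ii) therefore describes exactly the restricted minimal functions. Assumption (R1) also holds automatically for the function $\pi$ of a minimal pair in the model with continuous nonbasic variables, since that function is subadditive and lies below a sublinear function [YC16, Lemma 35 and Theorem 37].

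For pure integer linear programs, the infimum in (4) becomes a finite minimum. If $P$ is a rational polyhedron and $S=P\cap\mathbb Z^n$, then $S=X+(\operatorname{rec}(P)\cap\mathbb Z^n)$ for a finite set $X\subset S$ [Mey74], where $\operatorname{rec}$ denotes the recession cone. Moreover, the monoid $\operatorname{rec}(P)\cap\mathbb Z^n$ has a finite generating set $W$.

**Corollary 4.** *Let $S=P\cap\mathbb Z^n$ for a rational polyhedron $P$, with $X$ and $W$ as above. A nonadditive function $\pi$ is a minimal cut-generating function if and only if $\pi(0)=0$, $\pi$ is subadditive, $\pi(-w)\le0$ for all $w\in W$, and*

$$\pi(r)+\min_{x\in X}\pi(x-f-r)=1\quad\text{for all } r\in\mathbb R^n.$$

*If $f\in\operatorname{conv}(S)\cap\mathbb Q^n$, the word "nonadditive" can be omitted.*

### 1.3 Necessity of Asymptotic Convexity

Asymptotic convexity is exactly the right hypothesis for the decomposition in Theorem 3.

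**Theorem 5.** *Fix any nonempty $S$ and any $f\notin S$. Every locally bounded minimal cut-generating function is the sum of a linear function and a bounded function if and only if $S$ is asymptotically convex.*

Call $S$ *asymptotically conic* if $\sup_{x\in S}\operatorname{dist}(x,S_\infty)<\infty$. The mixed-integer points of any finite union of polyhedra, rational or not, form such a set (Proposition 14). For these sets we can also treat the nonconvex case. Let $\Psi$ be the set of sublinear functions $\mathbb R^n\to\mathbb R$ that are nonnegative on $S_\infty$, ordered pointwise.

**Theorem 6.** *Let $S$ be asymptotically conic.*

*(i) A locally bounded function $\pi$ is a minimal cut-generating function if and only if $\pi(0)=0$, $\pi$ is subadditive, and $\pi=\max\{\pi^*,\psi\}$ for a minimal element $\psi$ of $\Psi$.*

*(ii) If $S_\infty$ is not convex, then for some $f\in\operatorname{conv}(S)\setminus S$ there is a sublinear restricted minimal cut-generating function that is neither additive nor $S$-symmetric.*

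An asymptotically conic set with convex $S_\infty$ is asymptotically convex. Consequently, for asymptotically conic $S$, the characterization in Theorem 3 holds for all $f\notin S$ and all locally bounded functions if and only if $S_\infty$ is convex. Outside this class, we do not determine all the sets for which the characterization holds without the decomposition.

Section 2 proves Theorem 2. Section 3 proves Theorem 3 and Corollary 4. Section 4 proves Theorems 5 and 6 and gives examples showing that the hypotheses of Theorem 3 cannot be dropped.

## 2 Minimal Cut-Generating Functions for an Arbitrary Set $S$

Let $\pi$ be subadditive. Then $\pi(r)+\pi(-r)\ge\pi(0)\ge0$, which gives $-\pi(-r)\le\pi^\infty(r)\le\pi(r)$. The function $\pi^\infty$ is subadditive and satisfies $\pi^\infty(kr)=k\pi^\infty(r)$ for $k\in\mathbb Z_+$. Two subadditive functions $\pi,\rho$ with bounded difference have $\pi^\infty=\rho^\infty$. We use these facts and the next lemma freely.

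**Lemma 7.** *Let $\pi:\mathbb R^n\to\mathbb R$ be subadditive.*

*(i) $\pi$ is a cut-generating function if and only if $\pi\ge1$ on $S-f$, that is, $\pi^*(0)\le0$.*

*(ii) $\pi^*(s)\le\pi^*(r)+\pi(s-r)$ for all $r,s$. In particular, if $\pi$ is a cut-generating function, then $\pi^*$ is finite and $\pi^*\le\pi$.*

*(iii) $\pi$ is bounded below on $S$ if and only if it is bounded below on $S-f$.*

*(iv) If $\pi$ lies below a locally bounded function, then $\pi$ is locally bounded.*

*Proof.* Any solution of (1) has $y\neq0$, so $\sum_r\pi(r)y_r\ge\pi(x-f)$. Equality holds for the solution that uses the single column $x-f$ once. This proves (i). Part (ii) follows from $\pi(x-f-r)\le\pi(x-f-s)+\pi(s-r)$. Part (iii) follows from $-\pi(f)\le\pi(x-f)-\pi(x)\le\pi(-f)$, and (iv) follows from $\pi(r)\ge-\pi(-r)$. $\square$

The next three lemmas give the necessary conditions in Theorem 2. The first adapts the argument of [YC16, Lemma 13 and Proposition 18] to an arbitrary set $S$.

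**Lemma 8.** *A minimal cut-generating function satisfies $\pi=\max\{\pi^*,\pi^\infty\}$.*

*Proof.* We know that $\pi\ge\pi^*$ and $\pi\ge\pi^\infty$. Suppose $\pi(r)>\pi^*(r)$. By Lemma 7(ii),

$$\pi^*(kr)\le\pi^*(r)+(k-1)\pi(r)<k\pi(r)\quad\text{for all }k\ge1.$$

The supremum in (3) is therefore not attained, so it equals the limit superior of its terms. Since $\pi^*(kr)\le\pi(kr)$, we get $\pi(r)\le\pi^\infty(r)$. $\square$

**Lemma 9.** *A minimal cut-generating function satisfies* (5).

*Proof.* Let $d=\pi-\pi^*\ge0$, so that $d(0)=\nu-1$. Lemma 7(ii) can be written as

$$d(r)\le d(s)+\pi(r)+\pi(s-r)-\pi(s). \tag{7}$$

Taking $r=0$ gives $d(0)\le d(s)$, which is the lower bound.

For the upper bound, fix $r$ and put $\Delta=\pi^\infty(r)+\pi^\infty(-r)\ge0$. We may assume $d(r)>0$, and then $\pi(r)=\pi^\infty(r)$ by Lemma 8. Add the inequalities (7) for $s=0,-r,\dots,-(k-1)r$. The last two terms telescope, and we obtain

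$$k\,d(r)\le\sum_{j=0}^{k-1}d(-jr)+k\pi^\infty(r)+\pi(-kr). \tag{8}$$

If $d(-jr)=0$ for all $j\ge1$, divide (8) by $k$ and let $k\to\infty$ to get $d(r)\le\Delta$. Otherwise, let $k\ge1$ be the smallest integer with $d(-kr)>0$. Lemma 8 gives $\pi(-kr)=k\pi^\infty(-r)$, so (8) reads $k\,d(r)\le d(0)+k\Delta$. In both cases $d(r)\le d(0)+\Delta$. $\square$

The third lemma extends the familiar observation that a nonnegative cut-generating function can be truncated at $1$.

**Lemma 10.** *Let $\pi$ be a minimal cut-generating function, and let $\rho\le\pi$ be subadditive and bounded below on $S$. Then $\pi\le\rho+c$, where $c=\max\{0,1-\inf_{x\in S}\rho(x-f)\}<\infty$.*

*Proof.* Let $\pi'=\min\{\pi,\rho+c\}$. Then $\pi'\ge\rho$ everywhere and $\pi'\ge1$ on $S-f$. We check that $\pi'$ is subadditive. If $\pi'$ agrees with $\pi$ at both $r$ and $s$, then $\pi'(r)+\pi'(s)\ge\pi(r+s)\ge\pi'(r+s)$. Otherwise it agrees with $\rho+c$ at one of them, and

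$$\pi'(r)+\pi'(s)\ge\rho(r)+\rho(s)+c\ge\rho(r+s)+c\ge\pi'(r+s).$$

Thus $\pi'$ is a cut-generating function, and minimality gives $\pi'=\pi$. $\square$

*Proof of Theorem 2.* Necessity and (5) follow from Theorem 1 and Lemmas 8, 9, and 10.

Conversely, suppose $\pi$ satisfies the stated conditions. By (a), $\pi^*(0)\le\pi(0)=0$, so $\pi$ is a cut-generating function. Let $\pi'\le\pi$ be a minimal one. It is subadditive and bounded below on $S$, so $\pi-\pi'$ is bounded by (b). Hence $\pi'\ge(\pi')^\infty=\pi^\infty$. Reflection reverses inequalities, so also $\pi'\ge(\pi')^*\ge\pi^*$. By (a), $\pi'\ge\pi$, and therefore $\pi$ is minimal. $\square$

**Proposition 11.** *Let $\pi$ be a minimal cut-generating function. Suppose some additive function $\theta\le\pi$ is bounded below on $S$. Then $\theta=\pi^\infty$, the bounds* (6) *hold, and $\pi$ is additive or $S$-symmetric.*

*Proof.* Lemma 10 gives (6), and hence $\pi^\infty=\theta$. Now (5) shows that $\pi-\pi^*$ is the constant $\nu-1$. If $\nu=1$, then $\pi$ is $S$-symmetric. If $\nu>1$, then $\pi>\pi^*$ everywhere, and $\pi=\theta$ by Lemma 8. $\square$

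Taking $\theta=0$ shows that nonnegative minimal functions are $S$-symmetric for every set $S$. Indeed, the only nonnegative additive function is zero, which is not a cut-generating function.

## 3 Asymptotically Convex Sets

### 3.1 Additive Minorants

By Proposition 11, it remains to find a suitable additive function below $\pi$. We use the Hahn–Banach theorem for abelian groups, due to Aumann (see [Ise64]):

> If $\pi:\mathbb R^n\to\mathbb R$ is subadditive with $\pi(0)=0$, then any additive function on a subgroup of $\mathbb R^n$ that lies below $\pi$ on that subgroup extends to an additive function $\theta\le\pi$ on $\mathbb R^n$.

We also use the following monotonicity property [YC16, Proposition 15]. If $S=C\cap G$ for a closed convex set $C$ and $\pi$ satisfies (3), then

$$\pi(r)\le\pi(r+w)\quad\text{for all } r\in\mathbb R^n \text{ and } w\in\operatorname{rec}(C)\cap G. \tag{9}$$

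Note that $S_\infty\subset\operatorname{rec}(C)$ for every closed convex set $C\supset S$. The next lemma is a standard application of Dirichlet's approximation theorem; compare [MDV12, KM19].

**Lemma 12.** *Let $C$ be a closed convex set with a point $x^0\in G$ in its relative interior. Let $w=\sum_{i=1}^m\lambda_ig^i\in\operatorname{rec}(C)$, where $\lambda_i\in\mathbb R$ and the vectors $g^i\in G$ are parallel to $\operatorname{aff}(C)$. Then there are integers $t_j\to+\infty$ and $m_{ij}$ such that $m_{ij}-t_j\lambda_i\to0$ for each $i$, and $x^0+\sum_im_{ij}g^i\in C\cap G$ for each $j$.*

*Proof.* Dirichlet's theorem provides integers $t_j\to+\infty$ and $m_{ij}$ with $m_{ij}-t_j\lambda_i\to0$. After discarding finitely many $j$, the points $x^0+\sum_i(m_{ij}-t_j\lambda_i)g^i$ lie in $C$. Adding $t_jw$ keeps them in $C$. $\square$

**Lemma 13.** *Let $S\subset G$, and let $\pi$ be subadditive and bounded below on $S$. Suppose that $\pi$ is locally bounded on $G$, or that $S=C\cap G$ for a closed convex set $C$ with a point of $G$ in its interior. Then some $\psi\in\Psi$ satisfies $\psi\le\pi$ on $G$.*

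*Proof.* The main step is the following.

**Claim.** *If $w=\sum_{i=1}^m\lambda_ig^i\in S_\infty$ with $\lambda_i\ge0$ and $g^i\in G$, then $\sum_i\lambda_i\pi(g^i)\ge0$.*

Suppose first that $\pi$ is locally bounded on $G$. Each $g\in G$ is a sum of at most $n+\|g\|_1$ elements of $G$ of norm at most $1$. Hence there is $L\ge 0$ with $\pi(g)\le L(1+\|g\|)$ for all $g\in G$. Choose $x^j\in S$ and $t_j\to+\infty$ with $x^j/t_j\to w$. The vector $z^j=x^j-\sum_i\lfloor t_j\lambda_i\rfloor g^i$ lies in $G$ and has norm $o(t_j)$. Therefore

$$\inf_S\pi\le\pi(x^j)\le\sum_i\lfloor t_j\lambda_i\rfloor\pi(g^i)+\pi(z^j)\le t_j\sum_i\lambda_i\pi(g^i)+o(t_j).$$

Under the second hypothesis, apply Lemma 12 with an interior point $x^0$. For large $j$ the integers $m_{ij}$ are nonnegative, so

$$\inf_S\pi\le\pi(x^0)+\sum_im_{ij}\pi(g^i)=t_j\sum_i\lambda_i\pi(g^i)+O(1).$$

In both cases, dividing by $t_j$ and taking the limit proves the claim.

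Now define

$$\psi(r)=\inf\Big\{\sum_i\lambda_i\pi(g^i):\ r=\sum_i\lambda_ig^i,\ \lambda_i\ge0,\ g^i\in G\Big\},$$

where the sums are finite. Every $r$ has such a representation, because $G$ contains the unit vectors and their negatives. The infimum is not $-\infty$: append a fixed representation of $-r$ and apply the claim with $w=0$. By construction, $\psi$ is sublinear and $\psi\le\pi$ on $G$. By the claim, $\psi\ge0$ on $S_\infty$. $\square$

*Proof of Theorem 3.* If (i) holds, then $\pi^*(kr)/k=\pi(r)-(\nu-1)/k$ with $\nu=\inf_{x\in S}\pi(x-f)\ge1$. If (ii) holds, then $\pi^*(kr)/k=\pi(kr)/k\le\pi(r)$, with equality for $k=1$. In both cases (3) holds, so $\pi$ is minimal by Theorem 1.

Conversely, let $\pi$ be minimal. By Proposition 11, it suffices to find an additive $\theta\le\pi$ that is bounded below on $S$.

Suppose first that $S=C\cap G$ for a closed convex cone $C$. The Hahn–Banach theorem, applied to the subgroup $\{0\}$, gives an additive $\theta\le\pi$. For $x\in S$, (9) yields $-\theta(x)\le\pi(-x)\le\pi(0)=0$. Thus $\theta\ge0$ on $S$.

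In all other cases, Lemma 13 gives $\psi\in\Psi$ with $\psi\le\pi$ on $G$. Let

$$q(r)=\inf_{w\in S_\infty}\psi(r+w).$$

This function is finite, because $\psi(r+w)\ge\psi(w)-\psi(-r)\ge-\psi(-r)$. It is sublinear because $S_\infty$ is a convex cone. Choose a linear function $\ell\le q$. For $w\in S_\infty$ we have $\ell(-w)\le q(-w)\le0$. Thus $\ell$ is nonnegative on $S_\infty$, and it is bounded below on $S$ by asymptotic convexity. Since $\ell\le q\le\psi\le\pi$ on $G$, the restriction of $\ell$ to $G$ extends to an additive $\theta\le\pi$. As $S\subset G$, this $\theta$ is bounded below on $S$. $\square$

### 3.2 The Case $S=C\cap G$

**Proposition 14.** *A nonempty set $S$ is asymptotically conic and asymptotically convex in each of the following cases:*

*(i) $S$ is bounded, or $n=1$;*

*(ii) $S=C\cap G$ for a rational polyhedron $C$;*

*(iii) $S=C\cap G$ for a closed convex cone $C$;*

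*(iv) $S=C\cap G$, where $C$ is a closed convex set that lies within bounded distance of $\operatorname{rec}(C)$ and has a point of $G$ in its interior.*

*Furthermore, if $P_1,\dots,P_m$ are arbitrary polyhedra, then $(P_1\cup\dots\cup P_m)\cap G$ is asymptotically conic whenever it is nonempty.*

*Proof.* In cases (i)–(iv) it suffices to show that $S_\infty$ is convex and that $S$ lies within bounded distance of it. This is immediate in case (i).

In case (ii), the rays through integer vectors are dense in $\operatorname{rec}(C)$. Each integer $w\in\operatorname{rec}(C)$ lies in $S_\infty$, because $S+\mathbb Z_+w\subset S$. Hence $S_\infty=\operatorname{rec}(C)$, and $C$ is the sum of this cone and a polytope.

In case (iii), $S$ is closed under addition, so every nonnegative rational combination of points of $S$ lies in $S_\infty$. Thus $S_\infty$ is the closed convex cone generated by $S$.

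In case (iv), Lemma 12 with the unit vectors as the $g^i$ gives $S_\infty=\operatorname{rec}(C)$.

For the last statement, note that a finite union of asymptotically conic sets is asymptotically conic. It therefore suffices to treat a nonempty set $S=P\cap G$. We use induction on $\dim P$, with a reduction to faces like that in [KM19]. Replacing $P$ by $P\cap\operatorname{aff}(S)$, we may assume $\operatorname{aff}(P)=\operatorname{aff}(S)$. If $S$ meets the relative interior of $P$, apply Lemma 12 with differences of points of $S$ as the $g^i$. This gives $S_\infty=\operatorname{rec}(P)$, which suffices. Otherwise $S$ is the union of the sets $F\cap G$ over the proper faces $F$ of $P$, and the induction hypothesis applies. $\square$

### 3.3 The Case $S=P\cap\mathbb Z^n$ for a Rational Polyhedron $P$

*Proof of Corollary 4.* Theorem 3 applies with $p=n$, by Proposition 14(ii). A minimal function satisfies $\pi(-w)\le0$ for all $w\in W$, by (9). Any subadditive function with this property satisfies $\pi(r)\le\pi(r+w)$ for all $w\in W$, and hence for all $w\in\operatorname{rec}(P)\cap\mathbb Z^n$. For such a function, the infimum over $S$ in (4) equals the minimum over $X$. This proves the equivalence.

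Now let $f\in\operatorname{conv}(S)\cap\mathbb Q^n$. An additive function agrees with a linear function on $\mathbb Q^n\supset S-f$. Since $0\in\operatorname{conv}(S-f)$, it cannot be at least $1$ throughout $S-f$. Thus alternative (i) of Theorem 3 does not occur. $\square$

The minimum over $X$ cannot in general be reduced to one point, as it can for cones.

**Remark 15.** *Let $S\subset\mathbb Z^n$ be finite and let $f\in\mathbb Q^n\setminus S$. There is a minimal $S$-symmetric function for which no point of $S$ can be omitted from* (4).

To see this, choose $a\in\mathbb Z^n$ such that the numbers $a^\top(x-f)$, $x\in S$, are distinct nonzero integers. Choose a prime $N$ modulo which they remain distinct and nonzero. Let $\rho(r)=0$ if $a^\top r\in N\mathbb Z$, and $\rho(r)=1$ otherwise. Then $\rho$ is a subadditive cut-generating function. A minimal function $\pi\le\rho$ equals $1$ on $S-f$, and it is $S$-symmetric by Theorem 3.

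For distinct $x,x'\in S$, there is an integer $m\ge1$ with $\rho(x-f-m(x'-x))=0$. Hence $1=\pi(x-f)\le m\pi(x'-x)$. At $r=x-f$ we therefore have $\pi(r)+\pi(x'-f-r)>1$ for every $x'\ne x$.

## 4 Sets That Are Not Asymptotically Convex

We begin with two facts about $\Psi$. Recall that finite sublinear functions on $\mathbb R^n$ are Lipschitz continuous.

**Lemma 16.** *Below every element of $\Psi$ lies a minimal element. For each $u\notin S_\infty$, some minimal element $\psi\in\Psi$ has $\psi(u)<0$.*

*Proof.* A sublinear function $\psi\le\psi_0$ satisfies $\psi(r)\ge-\psi_0(-r)$. The infimum of a chain in $\Psi$ below $\psi_0$ is therefore finite, and it belongs to $\Psi$. Zorn's Lemma gives the first statement.

If $u\notin S_\infty$, compactness of the unit sphere gives $\gamma\in[0,1)$ with $u^\top w\le\gamma\|u\|\|w\|$ for all $w\in S_\infty$. The function $r\mapsto\gamma\|u\|\|r\|-u^\top r$ belongs to $\Psi$ and is negative at $u$. Take a minimal element below it. $\square$

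### 4.1 Bounded Distance from a Linear Function

*Proof of Theorem 5.* If $S$ is asymptotically convex, apply Theorem 3 with $p=0$. The additive function $\theta$ in (6) is locally bounded, and hence linear.

For the converse, assume that every locally bounded minimal function is the sum of a linear function and a bounded function.

**Claim.** *Below every $\psi\in\Psi$ lies a linear function that is bounded below on $S$.*

For $\epsilon>0$, let

$$M_\epsilon=\max\Big\{0,\ \sup_{x\in S}\big(1-\psi(x-f)-\epsilon\|x-f\|\big)\Big\}.$$

This number is finite. Otherwise there would be points $x^j\in S$ with $\|x^j\|\to\infty$ such that $(x^j-f)/\|x^j-f\|$ converges to some $w\in S_\infty$ with $\psi(w)\le-\epsilon$.

The function $\omega(t)=\inf_{\epsilon>0}(\epsilon t+M_\epsilon)$ is nonnegative, nondecreasing, and concave on $\mathbb R_+$, and hence subadditive. Moreover, $\omega(t)/t\to0$ as $t\to\infty$. Thus $\rho(r)=\psi(r)+\omega(\|r\|)$ is subadditive and locally bounded, with $\rho^\infty=\psi$ and $\rho\ge1$ on $S-f$.

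Let $\pi\le\rho$ be a minimal cut-generating function. It is locally bounded, so $\pi-\ell$ is bounded for some linear $\ell$. Then $\ell$ is bounded below on $S$, and $\ell=\pi^\infty\le\rho^\infty=\psi$. This proves the claim.

Applied to a linear $\psi$, the claim shows that every linear function that is nonnegative on $S_\infty$ is bounded below on $S$. Next, a linear function that is bounded below on $S$ is nonnegative on $\operatorname{conv}(S_\infty)$. By the claim, every $\psi\in\Psi$ is then nonnegative on $\operatorname{conv}(S_\infty)$. Lemma 16 now gives $\operatorname{conv}(S_\infty)=S_\infty$. $\square$

### 4.2 Asymptotically Conic Sets

*Proof of Theorem 6.* Since $S$ is asymptotically conic, Lipschitz continuity shows that every element of $\Psi$ is bounded below on $S$.

We first prove (i). Let $\pi$ be minimal and locally bounded. Lemma 13 with $p=0$ and Lemma 16 give a minimal element $\psi\in\Psi$ with $\psi\le\pi$. By Theorem 2, $\pi-\psi$ is bounded. Hence $\pi^\infty=\psi$ and $\pi=\max\{\pi^*,\psi\}$.

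Conversely, suppose $\pi$ has the stated form. Then $\pi^*(0)\le0$, so $\pi$ is a cut-generating function. From $\psi\le\pi$ we obtain

$$\pi^*(r)\le\sup_{x\in S}\{1-\psi(x-f-r)\}\le\psi(r)+1-\inf_{x\in S}\psi(x-f).$$

Thus $\pi-\psi$ is bounded and $\pi^\infty=\psi$. Let $\pi'\le\pi$ be a minimal cut-generating function. It is locally bounded, so $(\pi')^\infty\in\Psi$ by the previous paragraph. Since $(\pi')^\infty\le\psi$ and $\psi$ is minimal, we have $(\pi')^\infty=\psi$. Therefore $\pi'\ge\psi$. Also $\pi'\ge(\pi')^*\ge\pi^*$, so $\pi'=\pi$.

We now prove (ii). Choose $u\notin S_\infty$ of the form $u=w^1+w^2$ with $w^1,w^2\in S_\infty$. By Lemma 16, there is a minimal element $\psi\in\Psi$ with $\psi(u)<0$. Then

$$\psi(-w^1)+\psi(-w^2)\ge\psi(-u)\ge-\psi(u)>0.$$

Since $\psi(w^i)\ge0$, some $w\in\{w^1,w^2\}$ satisfies

$$\psi(w)+\psi(-w)>0. \tag{10}$$

Let $\nu(y)=\inf_{x\in S}\psi(x-y)$. This function is finite and Lipschitz continuous, and $\nu\le0$ on $S$. For $x^0\in S$ and $t\ge0$, the point $x^0+tu$ lies in the closed convex hull of $S$. Moreover,

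$$\nu(x^0+tu)\ge\inf_S\psi-\psi(x^0)-t\psi(u),$$

which is positive for large $t$. Hence the set $U$ of points $y$ in the relative interior of $\operatorname{conv}(S)$ with $\nu(y)>0$ is nonempty. It is open in $\operatorname{aff}(S)$ and disjoint from $S$.

For $f\in U$, let $\pi_f=\psi/\nu(f)$. Then $\inf_{x\in S}\pi_f(x-f)=1$, so $\pi_f$ is a cut-generating function for this $f$, and $\pi_f^*\le\pi_f$. Since $\pi_f$ is itself a minimal element of $\Psi$, part (i) shows that it is restricted minimal. By (10), it is not additive. It is $S$-symmetric precisely when

$$\psi(r)+\nu(f+r)=\nu(f)\quad\text{for all } r. \tag{11}$$

The vector $w$ is parallel to $\operatorname{aff}(S)$, so there are $y$ and $\epsilon>0$ with $y,\ y+\epsilon w\in U$. Suppose (11) held for both of these points. Adding its instances $(f,r)=(y,\epsilon w)$ and $(f,r)=(y+\epsilon w,-\epsilon w)$ would give $\psi(w)+\psi(-w)=0$, contrary to (10). One of the two points is therefore the required $f$. $\square$

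### 4.3 Three Examples

The computation in Example 1 applies in the following situation. Let $S=S_1\cup S_2$, and let $\theta_1,\theta_2$ be additive functions with $\theta_1(f)=-1$ and $\theta_2(f)=-2$. Suppose that, for $i=1,2$, the function $\theta_i$ vanishes on $S_i$ and the other function is unbounded below on $S_i$. Then

$$\pi=\max\{\theta_1,\theta_2\}\quad\text{has reflection}\quad\pi^*=\max\{\theta_1,\theta_2-1\}.$$

So $\pi$ is restricted minimal by Theorem 1. It is not $S$-symmetric, since $\pi(-f)=2$ and $\pi^*(-f)=1$. It is not additive, since $\pi(f)=-1$.

**Example 2.** Rationality cannot be dropped from Corollary 4, even with the infimum taken over all of $S$. Let $S$ be the set of points $(z,u_1,u_2,v_1,v_2)\in\mathbb Z^5$ with

$$u_1,v_1\ge0,\qquad 0\le u_2-\sqrt2\,u_1\le1-z,\qquad 0\le v_2-\sqrt2\,v_1\le z.$$

Let $S_1$ and $S_2$ be the parts of $S$ with $z=0$ and $z=1$. On $S_1$, irrationality forces $v_1=0$, while $u_1$ is unbounded above. On $S_2$ the roles are reversed. The construction above applies with $\theta_1=-v_1$, $\theta_2=-u_1$, and $f$ the midpoint of the points $(0,4,6,0,0)$ and $(1,0,0,2,3)$ of $S$.

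**Example 3.** Theorem 3 can fail if neither (R1) nor (R2) holds, even for a rational polytope. Let $S$ be the set of points $(z,u,v)\in\mathbb Z\times\mathbb R^2$ with $0\le u\le1-z$ and $0\le v\le z$. Let $\vartheta:\mathbb R\to\mathbb R$ be a nonlinear additive function with $\vartheta(1)=-8$. Such a function is unbounded below on $[0,1]$. Split $S$ according to $z$ as before. The construction applies with $\theta_1=\vartheta(v)$, $\theta_2=\vartheta(u)$, and $f=(\tfrac12,\tfrac14,\tfrac18)$.

**Example 4.** Convexity of $S_\infty$ alone does not suffice in Theorem 3, even when both (R1) and (R2) hold. Let $G=\mathbb Z^2\times\mathbb R^3$ and $S=C\cap G$, where $C$ is the set of points $(z_1,z_2,u,v,h)$ with

$$z_1,z_2,h\ge0,\qquad 1\le z_1+z_2\le3,$$

$$u\le\sqrt{2z_1h},\qquad v\le\sqrt{2z_2h}+z_2-1,\qquad u+v\le\sqrt{(3-z_1-z_2)h}.$$

The set $C$ is closed and convex, and $(1,1,0,0,1)$ lies in its interior. By Lemma 12, $S_\infty=\operatorname{rec}(C)$ is convex. Let $f=(\tfrac12,\tfrac12,1,1,8)$, the midpoint of the points $(0,1,0,3,8)$ and $(1,0,2,-1,8)$ of $S$. For $r=(z_1,z_2,u,v,h)$, define

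$$\eta(r)=h+8(z_1+z_2),\qquad \rho(r)=\tfrac12\Big(\sqrt{\max\{\eta(r),0\}}-u-v\Big),\qquad \pi(r)=\max\{-u,-v,\rho(r)\}.$$

The functions $\rho$ and $\pi$ are continuous and subadditive, and they vanish at the origin.

Let $x=(x_1,\dots,x_5)\in S$. If $x_1=0$, then $x_3\le0$. If $x_2=0$, then $x_4\le-1$. Otherwise $x_1+x_2\ge2$, so $\eta(x-f)\ge x_5$ and $x_3+x_4\le\sqrt{x_5}$, which give $\rho(x-f)\ge1$. These three cases prove the upper bound in

$$\max\{-u,-v-1\}\le\pi^*(r)\le\max\{-u,-v-1,\rho(r)\}. \tag{12}$$

For the lower bound, use the points $(0,1,0,\sqrt{2t},t)$ and $(1,0,\sqrt{2t},-1,t)$ of $S$. Along each family, two of the three terms of $\pi(x-f-r)$ tend to $-\infty$ as $t\to\infty$. The remaining term is $1+u$ for the first family and $2+v$ for the second.

If $\rho(r)\le\max\{-u,-v\}$, then (12), applied to the multiples of $r$, gives (3) at $r$. Otherwise $\eta(r)>0$, and the numbers $u+\rho(r)$ and $v+\rho(r)$ are positive with sum $\sqrt{\eta(r)}$. Hence

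$$x=\big(1,\ 1,\ u+\rho(r),\ v+\rho(r),\ \eta(r)\big)\in S.$$

For this point, $\eta(x-f-r)=0$ and $\pi(x-f-r)=1-\rho(r)$. Thus $\pi^*(r)=\pi(r)$, and (3) holds at $r$ again.

Since $\pi^*(0)=0$ by (12), the function $\pi$ is restricted minimal. At $r=(0,0,0,-2,0)$, however, we have $\pi(r)=2$, $\pi^*(r)=1$, and $\pi(-r)=0$. So $\pi$ is neither $S$-symmetric nor additive.

## References

[ACCR16] C. Alves, F. Clautiaux, J. Valério de Carvalho, and J. Rietz. *Dual-Feasible Functions for Integer Programming and Combinatorial Optimization: Basics, Extensions and Applications.* Springer, 2016.

[BCDP19] A. Basu, M. Conforti, M. Di Summa, and J. Paat. The structure of the infinite models in integer programming. *Mathematics of Operations Research*, 44, 2019. arXiv:1612.06288.

[BJS82] A. Bachem, E.L. Johnson, and R. Schrader. A characterization of minimal valid inequalities for mixed integer programs. *Operations Research Letters*, 1:63–66, 1982.

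[GJ72] R.E. Gomory and E.L. Johnson. Some continuous functions related to corner polyhedra. *Mathematical Programming*, 3:23–85, 1972.

[Ise64] K. Iséki. On existence of linear functionals on Abelian groups. *Proceedings of the Japan Academy*, 40, 1964.

[Joh74] E.L. Johnson. On the group problem for mixed integer programming. *Mathematical Programming Study*, 2:137–179, 1974.

[KM19] B. Kocuk and D.A. Morán. On subadditive duality for conic mixed-integer programs. *SIAM Journal on Optimization*, 29, 2019. arXiv:1808.10419.

[KW18] M. Köppe and J. Wang. Characterization and approximation of strong general dual feasible functions. arXiv:1801.03591, 2018.

[MDV12] D.A. Morán, S.S. Dey, and J.P. Vielma. A strong dual for conic mixed-integer programs. *SIAM Journal on Optimization*, 22:1136–1150, 2012.

[Mey74] R.R. Meyer. On the existence of optimal solutions to integer and mixed-integer programming problems. *Mathematical Programming*, 7:223–235, 1974.

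[YC16] S. Yıldız and G. Cornuéjols. Cut-generating functions for integer variables. *Mathematics of Operations Research*, 41(4):1381–1403, 2016. Statement numbers refer to the manuscript of November 2015.
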